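# About the critical constants of finite Metropolis algorithms with reheating

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a constant low temperature, the relaxation time of a finite Metropolis algorithm has an exponential rate $H_3$ which can be read off the energy landscape. We show that no such description is possible when the inverse temperature may follow any deterministic sequence in $[\beta,K\beta]$, for a given rational $K>1$. Already for classical reversible algorithms in discrete time, the rate of the worst-case relaxation time may fail to exist. It is not determined by the exponential orders of the transitions, and no algorithm taking the landscape as input approximates it within a constant factor. For simulated annealing, it is undecidable whether all schedules between $\ln n$ and $K\ln n$ converge. It is also undecidable whether, from a prescribed initial point, reheating improves on the optimal convergence exponent of monotone cooling.

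*Key words and phrases.* Metropolis algorithm at low temperature, relaxation time, Dobrushin's coefficient, nonmonotone simulated annealing, probabilistic automata, undecidability.

## 1. Introduction

In [11], Miclo studied the constant $H_3$, introduced by Catoni [3], which governs the relaxation of a finite Metropolis algorithm at low temperature. He proved that it can be detected on a bounded number of iterations, and explained how this gives access to slowly varying temperatures. We ask what becomes of this constant when the temperature is only known up to a factor and may fluctuate freely.

By a *landscape* we mean a finite set $S$, an irreducible reversible Markov kernel $P$ with $P(x,x)\ge 1/2$ for all $x$, and an energy $U$ on $S$. Both $P$ and $U$ take rational values. The Metropolis kernels are given off the diagonal by
$$P_\beta(x,y)=P(x,y)\exp\big(-\beta(U(y)-U(x))_+\big).$$
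Their rate matrix $V=-\lim\beta^{-1}\ln P_\beta$ depends only on $U$ and on the support of $P$. A *schedule* is a deterministic sequence $(\beta_t)_{t\ge1}$ of nonnegative numbers. The associated chain $(X_t)$ makes its $t$th step according to $P_{\beta_t}$.

Let $a(Q)=\min_{x,y}\sum_z Q(x,z)\wedge Q(y,z)$ be Dobrushin's coefficient. For $K\geq 1$, put
$$\tau_K(\beta)=\inf\{n:\ a(P_{\beta_1}\cdots P_{\beta_n})\ge 1/2\ \text{ for all }\beta_1,\dots,\beta_n\in[\beta,K\beta]\}.$$
Denote by $\underline H(K)$ and $\overline H(K)$ the lower and upper limits of $\beta^{-1}\ln\tau_K(\beta)$ as $\beta\to\infty$. By Proposition 2.1 of [11], both equal $H_3$ when $K=1$. Since the holding probabilities are positive, Section 4 of [11] gives
$$H_3=\max_{x\in S}\,\big(H(x,o)-U(x)\big).\tag{1}$$
Here $o$ is a global minimum of $U$, and $H(x,y)$ is the least possible maximum of $U$ along a path from $x$ to $y$.

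For $K>1$, the coldest constant schedule shows that $\underline H(K)\ge KH_3$. One could hope for equality, or at least for a formula in the spirit of (1). We will see that $\tau_K$ can instead follow an arbitrary computation.

A *machine* is a deterministic two-counter machine started with empty counters. At each step it tests the counters for zero, changes each by at most one while keeping it nonnegative, and updates its control state. Some control states are *marked*. We call $\beta$ *marked* if the control state is marked at all times in $[\beta^{1/3},\beta^2]$, and *unmarked* if it is marked at none of them.

**THEOREM 1.1.** *From rationals $K,L>1$ and a machine, one can algorithmically construct a landscape $(S,P,U)$, with $U$ integer valued and $H_3>0$, such that:*

*(i) $\beta^{-1}\ln\tau_K(\beta)\to KH_3$ as $\beta\to\infty$ through unmarked values;*

*(ii) $\beta^{-1}\ln\tau_K(\beta)\ge LKH_3$ for all large marked $\beta$, even if only the two values $\beta$ and $K\beta$ are allowed in the schedules;*

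*(iii) for another landscape $(S,P',U)$, where $P'$ has the same support as $P$, we have $\underline H(K)=\overline H(K)=KH_3$.*

**COROLLARY 1.2.** *Fix a rational $K>1$.*

*(a) There are landscapes with $\underline H(K)<\overline H(K)$, and the ratio can be arbitrarily large.*

*(b) Neither $\underline H(K)$ nor $\overline H(K)$ is determined by the rate matrix $V$, even up to a constant factor.*

*(c) No algorithm approximates either of them within a constant factor on all landscapes.*

The construction also bears on two basic theorems about simulated annealing. Suppose that the global minimum $o$ is unique. Hajek [9] proved that a nondecreasing schedule tending to infinity gives $\mathbb P[X_n=o]\to1$ if and only if $\sum_n\exp(-H_3\beta_n)=\infty$. Catoni [2] proved that the best nondecreasing schedule of length $n$ has a failure probability $n^{-1/D+o(1)}$ from the worst initial point, where
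$$D=\max_{x\ne o}\frac{H(x,o)-U(x)}{U(x)-U(o)}$$
is the *difficulty*, assumed positive. Trouvé [15] extended this to generalized algorithms. Without monotonicity we obtain the following.

**THEOREM 1.3.** *Fix a rational $K>1$. Given a landscape with a unique global minimum $o$ and with $KH_3<1$, it is undecidable whether $\mathbb P[X_n=o]\to1$ for every initial point and every schedule satisfying $\ln n\le\beta_n\le K\ln n$.*

By Hajek's theorem, all the nondecreasing schedules in this range do converge.

**THEOREM 1.4.** *From a rational $L>1$ and a machine with a halting state, one can algorithmically construct a landscape, with a unique global minimum $o'$ and difficulty $D$, and a point $x_0$, such that for some $c>0$:*

*(i) every nondecreasing schedule satisfies $\mathbb P_{x_0}[X_n\ne o']\ge cn^{-1/D}$ for all $n\geq1$;*

*(ii) if the machine does not halt, the same bound holds for every schedule;*

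*(iii) if it halts, then for every large $n$ some schedule of length $n$, taking two values, satisfies $\mathbb P_{x_0}[X_n\ne o']\le n^{-L/D}$.*

Several earlier works are close to ours. Hajek and Sasaki [10] showed that monotone schedules need not be optimal. Saloff-Coste and Zúñiga [14] gave examples where inhomogeneous products behave very differently from their factors. Oscillating temperatures are known to create a drift in asymmetric potentials [13]. Chazottes and Hochman [4] used embedded computation to prevent the convergence of lattice Gibbs states at low temperature.

Undecidability is familiar for products of freely chosen matrices [1] and for probabilistic automata [5, 8]. We borrow Freivalds' equality test [7], its application to counter machines by Condon and Lipton [5], and an amplification device of Gimbert and Oualhadj [8]. In our problem the matrices cannot be chosen freely, since there is one reversible landscape and one scalar control. We have to make this control write arbitrary words, while showing that no schedule can exploit the reverse moves or learn the state of the automaton.

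Section 2 describes the automaton and Section 3 turns it into a landscape. Relaxation times are estimated in Section 4, and Section 5 deals with simulated annealing.

## 2. A probabilistic automaton

Fix $K>1$ and a machine. Our automaton has finitely many states and reads the letters $1,\dots,7$. Each letter arrives with a random *label* $(\xi,\kappa)$. The next state is a function of the present state, the letter and the label.

All the variables $\xi$ and $\kappa$ are independent. The variable $\xi$ has a fixed law $\pi$ on a finite set. It consists of sufficiently many fair bits and of an independent *branch*, equal to $1,2,3$ with probabilities $8/10,1/10,1/10$. We write $\pi'$ for the law obtained by exchanging the first two of these probabilities. The *flag* $\kappa$ belongs to $\{0,1\}$, and the probability that it equals $1$ may vary from letter to letter.

Encode counter values $(x,y)$ by the word $1^x2^y3$. The *transcript* $w_t$ is the concatenation of these words for the times $0,\dots,t-1$. It is called marked if the control state at time $t$ is marked. For $t\geq1$,
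$$t\le|w_t|\le t^2,\qquad |w_{t+1}|\le4|w_t|.\tag{2}$$

A word $w$ over $\{1,2,3\}$ is *plausible* if it is a concatenation of blocks $1^x2^y3$, the first with $x=y=0$, and if the zero tests applied to these blocks lead the control to a marked state. A finite automaton can check this. A plausible word with $t$ blocks is a marked transcript exactly when $2(t-1)$ equalities $u=v$ hold. In each of them, $u$ is a counter value in one block, plus one if that counter is incremented. The number $v$ is its value in the next block, plus one if it was decremented.

With $\rho=1/32$, set
$$A(w)=2^{-|w|}\prod\rho^{u+v},\qquad B(w)=2^{-|w|}\prod\frac{\rho^{2u}+\rho^{2v}}2,$$
where the products run over these equalities. Set $A(w)=B(w)=0$ if $w$ is not plausible. Since $B/A=\prod\cosh((u-v)\ln\rho)$ and $\sum(u+v)\le2|w|$ for plausible words,
$$B(w)=A(w)\ge2^{-11|w|}\ \text{ for marked transcripts},\qquad B(w)\ge16A(w)\ \text{ otherwise}.\tag{3}$$

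A finite automaton supplied with fair bits can produce events having these probabilities. For $A$, it tosses a coin with success probability $\rho$ for each unit of $u$ and $v$. For $B$, it picks one side of each equality at random and tosses two such coins for each unit of that side. In both cases it also tosses one fair coin per letter, and requires that all coins succeed. Only boundedly many equalities are pending at any moment.

The automaton organizes its input in three layers.

* A *trial* is a word $w$ over $\{1,2,3\}$ followed by $4$. Its first label selects a branch. Branch 1 answers "yes" if the event of probability $A(w)$ occurs and the letter $4$ has flag $1$. Branch 2 answers "no" if the event of probability $B(w)$ occurs and the letter $4$ has flag $1$. Branch 3 answers "no" with probability $2^{-13|w|}$. In all other cases there is no answer.
* A *toss* is a sequence of trials followed by $5$. It gives heads if there is an answer and the first answer is "yes". Otherwise it gives tails.
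* A *round* is a sequence of tosses followed by $6$. An independent fair sign is drawn from its first label. The *output* is $+1$ if the sign is $+$ and all tosses give heads. It is $-1$ if the sign is $-$ and all tosses give tails. Otherwise it is $0$.

Unfinished trials and tosses are discarded. The automaton remembers the last letter and ignores immediate repetitions of it. The letter $7$ is a blank which changes only this memory. After a $6$ the automaton is in its initial state $s_0$, the only state whose remembered letter is $6$.

**LEMMA 2.1.** *(a) The output of a round satisfies $\mathbb P[+1]\le\mathbb P[-1]$ in each of the following cases:*

* *there is no marked transcript;*
* *$\pi$ is replaced by $\pi'$;*
* *$\beta$ is large and unmarked, all flag probabilities are at most $e^{-\beta}$, and the round has at most $\exp(\beta^{3/2})$ letters.*

*(b) For large marked $\beta$ there is a word $z_\beta$ of length at most $e^{42K\beta}$, without immediate repetitions, made of the letter $6$ followed by one round, with the following property. Under $\pi$, if all flag probabilities are at least $e^{-K\beta}/2$, this round satisfies*
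$$\mathbb P[+1]\ge e^{-\beta},\qquad \mathbb P[-1]\le e^{-\beta}\,\mathbb P[+1].$$

PROOF. Consider a trial whose last letter has flag probability $r$. Its two answers have probabilities
$$p_{\rm yes}=\tfrac8{10}A(w)r,\qquad p_{\rm no}=\tfrac1{10}\big(B(w)r+2^{-13|w|}\big).$$
If the tosses of a round give heads with probabilities $\theta_i$, then
$$\mathbb P[+1]=\tfrac12\prod\theta_i,\qquad \mathbb P[-1]=\tfrac12\prod(1-\theta_i).$$

(a) In the first two cases, (3) gives $p_{\rm yes}\le p_{\rm no}/2$ for every trial, so $\theta_i\le1/3$. In the third case only marked transcripts need attention. By (2), they satisfy $|w|\le\beta^{2/3}$ or $|w|\ge\beta^2$. For the short ones, $p_{\rm yes}\le e^{-\beta}\le p_{\rm no}/2$. For the long ones, $p_{\rm yes}\le2^{-\beta^2}$. Hence $\theta_i\le1/3+\exp(\beta^{3/2})2^{-\beta^2}\le1/2$.

(b) By (2) there is a transcript $w$ with $K\beta+1\le|w|\le5K\beta$, and it is marked. As $r\ge4^{-|w|}$, (3) gives $p_{\rm yes}\ge4p_{\rm no}$ and $p_{\rm yes}\ge e^{-40K\beta}$. A toss made of $\lceil e^{41K\beta}\rceil$ such trials therefore has $\theta\ge3/4$. Take $\lceil\beta\rceil$ such tosses and separate all letters by blanks. $\square$

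## 3. The energy landscape

Let $G=\lceil42K\rceil+10$ and let $J$ be a multiple of $8$ with $(K-1)J\ge64G$. Put
$$h_j=J+(8-j)G,\qquad 1\le j\le7.$$
Fix an integer $\Lambda\ge2$. We first construct an infinite landscape, called the *ladder*.

Its *wells* are the pairs $(i,s)$, where the *level* $i\le\Lambda$ is an integer and $s$ is a state of the automaton. The energy of $(i,s)$ is $i$. Wells are joined by paths with disjoint interiors, called *passes*. The following passes leave each well $x=(i,s)$.

* For each letter $j$ and label $(\xi,\kappa)$ there is a *$j$-pass* to $(i',s')$. Here $s'$ is the next state of the automaton. We set $i'=i$, unless the letter ends a round with output $\omega$, in which case $i'=\min(i+\omega,\Lambda)$. The pass climbs to its summit in $j$ steps. Their sizes form a fixed decomposition of $h_j$ into integers at least $J/8$, with $\kappa$ added to the first step.
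* There is one *alarm pass* to $(i-1,s_0)$. It climbs to its summit in $J$ steps of size $1$.

From its summit, each pass descends by $J-1$ steps of size $1$, then by a last step into its target. This last step has size at least $2$. Seen from the target, the pass is thus a *back ramp* of $J$ upward steps, the first of size at least $2$ and the others of size $1$.

The *type* of a back ramp consists of the size of its first step and of the value $\xi$ of its pass (or the mention "alarm"). There are finitely many types, and a bounded number of passes enter each well. We attach additional back ramps, which end at their summits, so that all wells carry the same number of back ramps of each type.

Give weight $1$ to the wells and to the interior points of alarm passes. Give weight $\pi(\xi)$ to the interior points of the other passes. Additional ramps are weighted according to their type. The kernel $P$ proposes each neighbor of an interior point with probability $q$. From a well, it proposes each neighbor with probability $q$ times the weight of that neighbor. The remaining mass is put on the diagonal. Thus $P$ is reversible with respect to the weights.

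To obtain a finite landscape $S$, keep the wells of positive level and all paths touching them. Merge the wells of level $0$ into a single point $o$ of weight $1$ and energy $-D$, where $D$ is a positive integer. Choose the rational $q$ so small that all holding probabilities are at least $3/4$, whatever the law of $\xi$.

The chain on $S$ coincides with the chain on the ladder until a well of level $0$ is reached. Writing $\varepsilon_t=e^{-\beta_t}$, the probability of leaving $o$ at step $t$ is at most $\varepsilon_t^D$. Every ramp leaving a well has height at least $J$, and the alarm passes lead down to $o$. So (1) gives
$$H_3=J.$$

Below, $c$ and $C$ denote positive constants which depend on the construction but not on the schedule. An *excursion* is the part of the trajectory between a departure from a well and the next visit to a well. Downward moves have probability $q$ at every temperature. Consequently,
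$$\mathbb P[\text{no well is visited in the next }R\text{ steps}\mid\text{past}]\le Ce^{-cR}.\tag{4}$$

Start the chain in a well of the ladder. An *alarm* is a complete forward crossing of an alarm pass. A *fault* occurs when an excursion which began on a back ramp reaches its summit. Up to the first fault, the successive wells follow the automaton, which reads the letters of the passes crossed. Each alarm resets it and lowers the level by one.

Define the *record*, up to the first fault, as follows. At each time it tells whether the chain is in a well. If not, it gives the kind of path on which the excursion began (a letter, the alarm, or a type of back ramp) and the position on that path. It reveals neither the well nor the label of a pass taken forward.

**LEMMA 3.1.** *For any schedule:*

*(a) The record is a Markov chain whose law does not depend on the initial well. Given the record up to any time, the labels of the passes crossed are independent. For a crossing begun at step $t$, the variable $\xi$ has law $\pi$, and independently the flag has probability $\varepsilon_t/(1+\varepsilon_t)$.*

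*(b) If $\varepsilon_t\le\varepsilon$ for all $t$, the probability of a fault before the $m$th alarm is at most $Cm\varepsilon$.*

PROOF. (a) All wells carry the same ramps. The probability of entering the $j$-pass with label $(\xi,\kappa)$ at step $t$ is $\pi(\xi)\varepsilon_t^\kappa$ times a factor depending only on $j$ and $t$. Once inside, the transition probabilities depend neither on the label nor on the two end wells, because both moves into a well go downward.

(b) Below the summit, a back ramp differs from the ascending side of the alarm pass only by its entrance probability. At step $t$ this is at most $\varepsilon_t$ times that of the alarm pass. From the summit of the alarm pass, the crossing is completed with probability at least $q^J$.

Hence, from a well and at any step, the probability of beginning an excursion which produces a fault is at most $C\varepsilon$ times that of beginning one which produces an alarm. Sum this inequality over the visits to wells preceding both the first fault and the $m$th alarm. $\square$

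## 4. Relaxation times

We first treat the situation where no schedule can keep the chain away from $o$.

**LEMMA 4.1.** *Fix $K'\ge1$. Let $\beta\to\infty$ through unmarked values, or without restriction if $\pi'$ is used. Uniformly over initial points and schedules with values in $[\beta,K'\beta]$, the chain on $S$ visits $o$ before time $2\beta e^{K'J\beta}$ with probability tending to $1$.*

PROOF. By (4), we may start in a well of the ladder and allow $n=\lceil\beta e^{K'J\beta}\rceil$ steps. Let $m=\lceil\sqrt\beta\rceil$.

From any position, an alarm is completed within $C$ steps with probability at least $ce^{-K'J\beta}$. Indeed, the chain can descend to a well and then cross its alarm pass directly. Together with Lemma 3.1(b), this shows that with probability tending to $1$ there are $m$ alarms before time $n$ and before any fault.

Condition on such a record. After the first alarm the automaton is in state $s_0$, and the division of the subsequent input into rounds is determined by the record. By Lemmas 3.1(a) and 2.1(a), the outputs of the completed rounds are independent and have nonpositive means.

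Therefore the level plus the number of further alarms is a supermartingale, when observed at the ends of rounds and at alarms. Stop it when the level reaches $0$. It follows that level $0$ has not been visited by the $m$th alarm with probability at most $\Lambda/(m-1)$. $\square$

We now show how two temperatures can write a word. Let $\beta$ be large and marked, and set $R=\lceil\beta^2\rceil$. Call a step *hot* if its inverse temperature is $\beta$ and *cold* if it is $K\beta$. A *$j$-pulse* consists of $R$ cold steps, $j$ hot steps and $R$ cold steps.

The schedule $\sigma_\beta$ is obtained from $z_\beta$ by replacing each letter $j$ with a *period* of $\lceil\beta^2e^{h_j\beta}\rceil$ consecutive $j$-pulses. Its length is at most $e^{C_0\beta}$, where $C_0=J+8G$. It will always be followed by at least $R$ steps with inverse temperature at least $K\beta$.

Suppose that the chain on the ladder is in a well at one of the times $0,\dots,R$. Follow it until the first time, at or after the end of $\sigma_\beta$, at which it is in a well. Assign each excursion to the period in which it begins. We use three terms.

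* An *error* is an excursion of at most $R$ steps, assigned to a period of letter $j$, which begins on a ramp other than the ascending side of a $j$-pass and reaches its summit.
* An *accident* occurs if some excursion lasts more than $R$ steps, or if some period of a letter $j$ is assigned no forward crossing of a $j$-pass.
* The run is *clean* if it has neither error nor accident.

**LEMMA 4.2.** *For large marked $\beta$, an accident has probability at most $e^{-c\beta^2}$, and the probability of at least $k$ errors is at most $e^{-9k\beta}$. In a clean run the automaton reads $z_\beta$, up to repetitions. If $p_\pm$ is the probability that the run is clean and that the round of $z_\beta$ has output $\pm1$, then*
$$p_+\ge e^{-\beta}/2,\qquad p_-\le e^{-\beta}p_+ .$$

PROOF. Long excursions are controlled by (4). In each complete $j$-pulse, whatever the past, the chain is in a well just before the hot steps with probability at least $c$. It then crosses a $j$-pass directly with probability at least $ce^{-h_j\beta}$. So a given letter is missed with probability at most $e^{-c\beta^2}$. A union bound gives the first assertion.

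An excursion of at most $R$ steps begun in a $j$-pulse meets at most $j$ hot steps. To reach a summit it must make every upward step of its ramp. Charge each such step its size if it is hot, and $K$ times its size otherwise. For an error, the total charge is bounded below as follows.

* On a $j'$-pass with $j'<j$, it is at least $h_{j'}\ge h_j+G$.
* On a $j'$-pass with $j'>j$, some step is not hot. The charge is at least $J+(K-1)J/8\ge h_j+G$.
* On the alarm pass or a back ramp, at least $J-7\ge J/8$ steps are not hot, and the same bound holds.

Sum over the ramps and over the possible times of the upward steps. An error begins at a given step with conditional probability at most $CR^Je^{-(h_j+G)\beta}$. The sum of these bounds over $\sigma_\beta$ is at most $e^{(42K+1-G)\beta}\le e^{-9\beta}$. The Markov property then gives the bound for $k$ errors.

In a clean run, each period is assigned at least one crossing of its own letter and no other crossing. Cleanliness is determined by the record and has probability at least $1/2$. The last assertion follows from Lemmas 3.1(a) and 2.1(b). $\square$

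Errors will occur over the time scales that interest us. The next lemma shows that the ladder absorbs them.

**LEMMA 4.3.** *Let $b_1\le b_2\le\cdots$ be large marked values. Start from $(\Lambda,s_0)$ and apply $\sigma_{b_1},\sigma_{b_2},\dots$ successively. The probability of reaching level $0$ during the first $N$ of these schedules is at most $3\sum_{r\le N}e^{-b_r\Lambda/2}$.*

PROOF. For a well $(i,s)$, put $Y=i-\mathbf 1_{s\ne s_0}$. Consider one run of $\sigma_\beta$ from a well with $Y\ge1$. Let $Y'=0$ if there is an accident or if level $0$ is visited. Otherwise let $Y'$ be the value of $Y$ at the final well.

In a clean run, the first letter $6$ leaves the automaton in $s_0$ at a level at least $Y$. Hence $Y'\ge\min(Y+\omega,\Lambda)$, where $\omega$ is the output of the round.

Suppose there are $k\ge1$ errors and no accident. Each error lowers the level by at most one. Any other change of level is caused by a letter $6$ read in a state other than $s_0$. As $z_\beta$ contains only two letters $6$, this happens at most $\mathbf 1_{s\ne s_0}+1+k$ times. Thus $Y'\ge Y-2-2k\ge Y-4k$.

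If $Y<\Lambda$, the contribution of runs without accident to $\mathbb E[e^{-\beta(Y'-Y)/2}]$ is therefore at most
$$1-p_+(1-e^{-\beta/2})+p_-e^{\beta/2}+\sum_{k\ge1}e^{-7k\beta}\le1 .$$
If $Y=\Lambda$, it is at most $2$. Adding the probability of an accident, we get in both cases
$$\mathbb E[e^{-\beta Y'/2}]\le e^{-\beta Y/2}+2e^{-\beta\Lambda/2}.$$

In the absence of an accident, the final well is reached within the first $R$ steps of the next schedule. We may therefore iterate this inequality until $Y$ vanishes, using that $(b_r)$ is nondecreasing. Markov's inequality concludes the proof. $\square$

PROOF OF THEOREM 1.1. Let $L'=\lceil LKJ\rceil$, $\Lambda=2L'+2$ and $D=L'+1$.

In the situations (i) and (iii), the latter with $P'$ built from $\pi'$, apply Lemma 4.1 with $K'=K$. Since $D>KJ$, the chain is at $o$ at time $\lceil2\beta e^{KJ\beta}\rceil$ with probability tending to $1$, uniformly over initial points and schedules. This bounds $\tau_K(\beta)$ from above. The matching lower bound is $\tau_K(\beta)\ge\tau_1(K\beta)$.

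For (ii), repeat $\sigma_\beta$ and let $n=\lceil e^{L'\beta}\rceil$. By Lemma 4.3, the chain started at $(\Lambda,s_0)$ visits $o$ by time $n$ with probability $O(e^{-\beta})$. The chain started at $o$ leaves it by time $n$ with probability $O(e^{-\beta})$. Dobrushin's coefficient thus stays below $1/2$ up to time $n$. $\square$

PROOF OF COROLLARY 1.2. For (b), mark all control states and compare $P$ with $P'$.

For (c), recall that halting is undecidable for our machines [12]. Turn the halting state into an idle loop and mark only that state. If the machine does not halt, every $\beta$ is unmarked and $\underline H(K)=\overline H(K)=KH_3$. If it halts, every large $\beta$ is marked and $\underline H(K)\ge LKH_3$. Since $H_3$ is computable, an approximation within a factor less than $\sqrt L$ would decide halting.

For (a), take a machine with several counters which repeatedly replaces an integer $n$ by $2^{2^{2^n}}$, in a time comparable to the new value. Let it be alternately marked and unmarked during these successive phases. Minsky's simulation by two counters [12] turns $t$ steps into between $t$ and $C^t$ steps. The phases of the simulation therefore end at times satisfying $T_{k+1}\ge T_k^7$ for large $k$. So there are arbitrarily large marked values of $\beta$, and arbitrarily large unmarked ones. $\square$

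Our landscapes depend on $K$. This is unavoidable, since for a fixed landscape both exponents tend to $H_3$ as $K$ decreases to $1$.

**PROPOSITION 4.4.** *For every landscape and $K\geq1$, with $v=\max U-\min U$,*
$$KH_3\le\underline H(K)\le\overline H(K)\le H_3+2\,\mathrm{card}(S)^2\,v\,(K-1).$$

PROOF. Only the last inequality needs an argument. By its definition in [3], $H_3$ is the exponential rate of the largest mean meeting time of two independent copies of the chain.

Let the common inverse temperature of the two copies be a function $f$ of their positions, with values in $[\beta,K\beta]$. Denote by $h_f(z)$ the mean meeting time from $z\in S^2$. By compactness, some $f$ maximizes $\sum_zh_f(z)$. Off the diagonal it satisfies $h_f\ge1+P_{\beta'}^{\otimes2}h_f$ for all $\beta'\in[\beta,K\beta]$, since otherwise changing $f$ at one point would increase $h_f$. Thus $h_f$ bounds the mean meeting time for every schedule. The coupling inequality gives $\tau_K(\beta)\le\lceil2\max h_f\rceil$.

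By Lemma 3.4 in Chapter 6 of [6], a mean hitting time is a ratio of two polynomials in the off-diagonal transition probabilities. These polynomials have nonnegative coefficients and degree at most $\mathrm{card}(S)^2$. Passing from the constant function $\beta$ to $f$ multiplies each transition probability by a factor between $e^{-2(K-1)v\beta}$ and $4$. The result follows. $\square$

## 5. Simulated annealing

In this section only the halting state is marked, and it is an idle loop.

PROOF OF THEOREM 1.3. Carry out the construction with $K_0=(1+K)/2$ in place of $K$. Put $\lambda=1/(3KJ+C_0)$, and choose $\Lambda>2/\lambda$ and $D>1/\lambda$. The landscape $(S,P,\lambda U)$ has $KH_3=K\lambda J<1$. It is equivalent to keep $U$ and to consider the schedules with $\lambda\ln t\le\beta_t\le K\lambda\ln t$.

Suppose the machine does not halt. For large $n$, the schedule lies in $[\beta,2K\beta]$ between the times $n/2$ and $n$, where $\beta=\lambda\ln(n/2)$. We have $2\beta e^{2KJ\beta}=o(n)$ and $ne^{-D\beta}\to0$. Lemma 4.1 gives $\mathbb P[X_n=o]\to1$.

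Suppose it halts. From a large time $n_1$ on, concatenate schedules $\sigma_{b_r}$, where $b_r=\lambda\ln(2n_r)$ and $n_r$ is the time at which the $r$th one starts. Its length is at most $(2n_r)^{\lambda C_0}\le n_r$. So its two values $b_r$ and $K_0b_r$ are admissible throughout.

Since $\lambda\Lambda>2$, we have $3\sum_re^{-b_r\Lambda/2}<1/2$ when $n_1$ is large enough. The chain is at $(\Lambda,s_0)$ at time $n_1$ with positive probability. By Lemma 4.3, it then avoids $o$ forever with probability at least $1/2$. Hence $\mathbb P[X_n=o]$ does not tend to $1$. $\square$

PROOF OF THEOREM 1.4. Take the ladder with $K=2$ and $\Lambda=2$, and an integer $D>L(C_0+3)+5$. Keep the wells of level $1$ and the paths touching them. Merge the wells of level $0$ into $o$, of energy $-D$. Merge those of level $2$ into $o'$, of energy $-D-1$. Both points have weight $1$. Let $x_0=(1,s_0)$.

For each point $x\ne o$ of this landscape, add a point $\hat x$ adjacent to $x$ and $o$. It has the weight of $x$ and energy $U(x)+D+1$. The moves $x\to\hat x$, $\hat x\to x$ and $\hat x\to o$ are proposed with probability $q'$. The move $o\to\hat x$ is proposed with probability $q'$ times the weight of $x$. For small $q$ and $q'$ this defines a landscape.

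The easiest path from $o$ to $o'$ climbs by $D$, and $U(o)-U(o')=1$. Every other point contributes a ratio at most $1$ to the difficulty. So the difficulty is $D$.

For a schedule of length $n$, put $\Sigma=\sum_{t\le n}\varepsilon_t^D$. The probability of ever making a move $x\to\hat x$, or of ever leaving $o$ or $o'$, is at most $2\Sigma$. Apart from this event, the chain can be coupled with the chain on the ladder stopped when its level leaves $1$.

*Proof of (iii).* Let $\beta=(\ln n)/(C_0+3)$. Repeat $\sigma_\beta$ a number $\lceil e^{2\beta}\rceil$ of times, and complete the schedule with cold steps. A clean run with output $0$ returns the chain to $x_0$. By Lemma 4.2, a run is clean with output $+1$ with probability $p_+\ge e^{-\beta}/2$. The remaining outcomes have total probability at most $e^{-\beta}p_++2e^{-9\beta}$. Hence, for large $n$,
$$\mathbb P_{x_0}[X_n\ne o']\le2e^{-\beta}+2ne^{-D\beta}\le3n^{-1/(C_0+3)}\le n^{-L/D}.$$

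*Proof of (i) and (ii).* Let $\eta\in(0,1/2)$ be a small constant, and suppose first that $\Sigma>\eta$. Let $t_0$ be the last time such that $\sum_{t_0\le t\le n}\varepsilon_t^D\ge\eta$. Let $F$ consist of $o$ and all the points $\hat x$.

Whatever the past, $X_t\in F$ with probability at least $q'\varepsilon_t^{D+1}$. By Hölder's inequality,
$$\sum_{t_0\le t\le n}\varepsilon_t^{D+1}\ge\eta^{1+1/D}n^{-1/D}.$$
So $F$ is visited during $[t_0,n]$ with probability at least $cn^{-1/D}$. After such a visit, the chain avoids $o'$ up to time $n$ with probability at least $q'(1-\eta)$, by moving to $o$ and staying there. This gives the required bound for any schedule.

Suppose now that $\Sigma\le\eta$, so that all $\varepsilon_t\le\eta^{1/D}$. Prolong the schedule by its last value. It suffices to show that, on the ladder, level $2$ is reached before level $0$ with probability at most $1/2+C\eta^{1/D}$. For small $\eta$ this gives $\mathbb P_{x_0}[X_n=o']\le3/4$.

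If the machine does not halt, a fault precedes the first alarm with probability at most $C\eta^{1/D}$, by Lemma 3.1(b). Condition on a record without such a fault. By Lemma 2.1(a), the probability that the first nonzero output before that alarm is $+1$ is at most $1/2$. This proves (ii).

Finally, let the schedule be nondecreasing and the machine arbitrary. Let $T$ be the first time at which the chain completes an alarm or reaches the summit of another ramp from $x_0$. Put $u_t=\mathbb P[T>t]$.

There is an integer $l$ such that, from any position at a time $t<T$, an alarm ends this wait within $l$ steps with probability at least $c\varepsilon_{t+l}^J$. Summing over $t$ gives
$$\sum_tu_t\,\varepsilon_{t+l}^J\le C.$$

Every other ramp has height at least $J+1$. From step $t+1$ on, its upward probabilities are at most those of $P_{\beta_{t+1}}$, and its downward probabilities are the same. By comparison with the gambler's ruin problem for this kernel, the probability of beginning at step $t+1$ an excursion which reaches its summit is at most $\varepsilon_{t+1}^{J+1}$.

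Since $u_t$ and $\varepsilon_t$ are nonincreasing, the probability that $T$ is not an alarm is at most
$$C\sum_tu_t\,\varepsilon_{t+1}^{J+1}\le C\varepsilon_1\Big(l+\sum_tu_t\,\varepsilon_{t+l}^J\Big)\le C\eta^{1/D}.$$
This proves (i). $\square$

**REMARK 5.1.** (a) The exponential orders of the entries of a product of a fixed number of kernels $P_\beta$ and $P_{K\beta}$ depend only on $V$ and $K$. By Corollary 1.2(b), even the collection of all these orders does not determine $\overline H(K)$. This contrasts with Theorem 4.3 of [11], where one fixed power of the kernel already reveals $H_3$.

(b) The number of states grows with the machine, and the schedules $\sigma_\beta$ change temperature abruptly. We have not determined what happens for a bounded number of states, nor how slowly the temperature must vary for a formula to hold again.

(c) Theorem 1.4 concerns a prescribed initial point. We leave open whether the optimal exponent from the worst initial point is computable when reheating is allowed.
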